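# Deciding Whether Penalized D-trace Estimators Exist Is Equivalent to Semidefinite Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group Fused D-trace LASSO estimates a piecewise constant precision matrix by minimizing a convex criterion under semidefinite constraints. This criterion can be unbounded from below. We determine the worst-case complexity of detecting this. For rational data and any fixed positive rational weight of the LASSO penalty, deciding whether the estimator exists is polynomial-time equivalent to the exact feasibility problem for general semidefinite programs. This remains true when the sample covariance matrix is nonsingular. The equivalence also holds for the semidefinitely constrained D-trace LASSO without change points, where singular sample covariance matrices are allowed. We then study the modified regularizer proposed for detecting unsolvability. For a nonsingular sample covariance matrix, an explicit value of its parameter makes the resulting test correct outside any prescribed neighborhood of the existence threshold. Making it correct at every rational input off the threshold is possible with a doubly exponential value, and requires one in the worst case.

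## 1 Introduction

Change points in a precision matrix are often estimated by adding a LASSO penalty and a fusion penalty to a convex loss. The Gaussian likelihood was used in [7] and [8]. Lin, Poignard, Pong and Takeda [9] replaced it by the quadratic D-trace loss of Zhang and Zou [16], and obtained the Group Fused D-trace LASSO (GFDtL).

The new criterion need not have a minimizer. In [9], existence is proved for a nonsingular sample covariance matrix and a sufficiently large fusion parameter. Useful values of that parameter may lie below this bound, and certifying unboundedness for such values is left there as a difficult problem. The remedy proposed in [9] is a revised criterion, whose fusion penalty becomes quadratic for jumps larger than a third parameter $\lambda_3$. If all jumps of its minimizer are smaller than $\lambda_3$, the original problem has been solved. Otherwise the test is inconclusive. Two questions remain: can existence be verified efficiently, and how large must $\lambda_3$ be?

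Existence has been studied for several related estimators. The D-trace loss is the Gaussian score matching loss, and its unpenalized minimizer is treated in [6]. The possible unboundedness of the $\ell_1$-penalized loss was noted in [15], where it is removed by inflating a diagonal. Existence conditions for density ratio estimators and penalized likelihoods are given in [2] and [5]. To our knowledge, the computational complexity of existence for D-trace estimators has not been determined.

Our benchmark is exact semidefinite feasibility (SDF), which is not known to belong to P or to NP; see [11, 12]. The sign problem for arithmetic circuits, PosSLP [1], reduces to it [14], and so do simple stochastic games [4]. Recently, [10] placed SDF in the counting hierarchy, and [3] proved equivalences between SDF and questions about the Max-Cut relaxation. A D-trace criterion appears far less expressive than a semidefinite program. It has no adjustable cost matrix and no affine constraints. All off-diagonal entries carry the same weight, and each date contributes a single observation.

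We show that this appearance is misleading. Our main result is that, for each fixed positive rational LASSO weight, existence and boundedness are both equivalent to SDF, for GFDtL and for the estimator of [16]. For GFDtL, it follows from an exact representation: the existence threshold can encode the norm of a projection onto any rational, strictly feasible slice of the semidefinite cone. We also show, for nonsingular sample covariance matrices, what an inconclusive outcome of the test of [9] certifies, and we give doubly exponential upper and lower bounds on the $\lambda_3$ that it requires.

Section 2 sets up the problems. Section 3 states the results on existence, and Section 4 those on the revised problem. Section 5 concludes. The auxiliary lemmas are in Appendix A and the remaining proofs are in Appendix B.

***Notation:*** $\mathcal S^p$ and $\mathcal S^p_+$ are the symmetric and positive semidefinite matrices of order $p$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. For a subspace $\mathcal V$, the cone $\mathcal S_+(\mathcal V)$ consists of the positive semidefinite matrices with range in $\mathcal V$. We write $\operatorname{Sym}(A)=(A+A^\top)/2$ and $\|A\|_{1,\rm off}=\sum_{i\ne j}|A_{ij}|$. The positive part of a symmetric matrix is $A_+$, and $\oplus$ is the block diagonal sum. The set $\mathcal Y$ consists of the symmetric matrices with zero diagonal and entries in $[-1,1]$. Unmarked vector norms are Euclidean, and $e_1,e_2,\dots$ is the standard basis.

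## 2 Framework

Let $X_1,\dots,X_T\in\mathbb R^p$ and $\epsilon\ge0$. We use the weights $a=\lambda_1T>0$ and $b=\lambda_2T>0$, where $\lambda_1,\lambda_2$ are the tuning parameters of [9]. Put
$$g_a(D)=\operatorname{tr}D-a\|D\|_{1,\rm off}=\min_{Y\in\mathcal Y}\langle I-aY,D\rangle,\qquad \mathrm{TV}(\Theta)=\sum_{t=1}^{T-1}\|\Theta_t-\Theta_{t+1}\|_F .$$
The GFDtL problem is
$$\min_{\Theta_1,\dots,\Theta_T\succeq\epsilon I}\ F(\Theta):=\sum_{t=1}^T\Big[\tfrac12\|\Theta_tX_t\|^2-g_a(\Theta_t)\Big]+b\,\mathrm{TV}(\Theta).\tag{1}$$
With $\widehat\Sigma=T^{-1}\sum_tX_tX_t^\top$, the D-trace LASSO of [16] is
$$\min_{\Theta\succeq\epsilon I}\ \tfrac12\operatorname{tr}(\Theta^2\widehat\Sigma)-g_a(\Theta).\tag{2}$$
We call the sample *spanning* if $\widehat\Sigma\succ0$.

In complexity statements, inputs are rational and written in binary, and $N$ is their total length. Reductions are deterministic polynomial-time many-one reductions. SDF asks whether a system $S_0+\sum_ix_iS_i\succeq0$, with rational symmetric $S_i$, has a real solution. We use the following result of Porkolab and Khachiyan [11].

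**(PK)** *There is a polynomial $\pi$ such that every feasible SDF instance of length $N$ has a solution with $\|x\|\le2^{2^{\pi(N)}}$.*

## 3 Existence of Optimal Solutions

### 3.1 The Existence Threshold

Let $\mathcal D$ be the cone of sequences $D=(D_t)$ with $D_t\succeq0$ and $D_tX_t=0$ for all $t$. Define
$$b^*=\inf\Big\{b'\ge0:\ \sum_tg_a(D_t)\le b'\,\mathrm{TV}(D)\ \text{ for all }D\in\mathcal D\Big\},$$
$$\Lambda=\frac{\epsilon^2}{2}\sum_t\|X_t\|^2+\big(2b+(1+a)p\big)^2\sum_{t:X_t\ne0}\|X_t\|^{-2}.$$

**Proposition 3.1.** *For a spanning sample, $b^*$ is finite and the following hold.*

1. *If $b<b^*$, then (1) is unbounded from below along a ray.*
2. *If $b\ge b^*$, then (1) is bounded from below. Moreover, $(b-b^*)\mathrm{TV}(\Theta)\le\Lambda$ for every feasible $\Theta$ with $F(\Theta)\le F(\epsilon I,\dots,\epsilon I)$.*
3. *If $b>b^*$, then the solution set of (1) is nonempty and compact.*

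The threshold does not depend on $\epsilon$. The proof shows that it is the value of a single semidefinite program.

### 3.2 Equivalence with Semidefinite Feasibility

The next theorem is our main result.

**Theorem 3.2.** *Fix rational numbers $a>0$ and $\epsilon\ge0$. Each of the following problems is polynomial-time equivalent to SDF.*

1. *Given a rational sample and a rational $b>0$, decide whether (1) has a solution.*
2. *Given the same input, decide whether (1) is bounded from below.*
3. *Given a rational sample, decide whether (2) has a solution.*
4. *Given a rational sample, decide whether (2) is bounded from below.*

*Problems 1 and 2 remain equivalent to SDF when restricted to spanning samples. The reductions map feasible instances to problems with a nonempty compact solution set, and infeasible instances to problems that are unbounded along a ray.*

**Remark 1.** An exact polynomial-time existence test, for even one value of $a$, would decide all semidefinite feasibility problems in polynomial time. The last sentence of the theorem shows that the difficulty does not come from finite infima that fail to be attained.

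For (1), hardness follows from an exact formula. Call $(L,H_0,C)$ a *conic triple* if $L\subseteq\mathcal S^r$ is a subspace given by a rational basis, $H_0\in L$ is rational and positive definite, and $C\in\mathcal S^r$ is rational. Its *value* is
$$\nu=\|\operatorname{Proj}_{L\cap\mathcal S^r_+}(C)\|_F=\max\{\langle C,H\rangle:\ H\in L\cap\mathcal S^r_+,\ \|H\|_F\le1\}.$$

**Theorem 3.3.** *Fix a rational $a>0$. From any conic triple, one can compute in polynomial time a spanning rational sample and rational numbers $b_0>0$ and $\chi\in(0,1)$ such that*
$$(b^*/b_0)^2=1+\chi(\nu^2-1).$$

The proofs have to overcome three obstacles.

- The LASSO penalty acts on all entries, whereas we want it to enforce selected linear equations. We hide the other entries behind a rank-two matrix, and cancel their contributions by mirroring coordinates (Lemma A.5).
- A direction $D\in\mathcal D$ may change at every date. We construct a dual certificate showing that a single jump is optimal (Lemma A.8).
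- The gap between feasible and infeasible instances can be doubly exponentially small, so the Frobenius norm cannot be treated as a small perturbation. We absorb it exactly, using a weighted sum of determinants that is strongly convex (Lemma A.3).

## 4 The Revised Problem

For $\lambda_3\ge1/2$, the revised problem of [9] replaces each jump size $x=\|\Theta_t-\Theta_{t+1}\|_F$ in (1) by
$$\mathcal R(x;\lambda_3)=\begin{cases}x,&x\le\lambda_3,\\ x^2-\lambda_3^2+\lambda_3,&x>\lambda_3.\end{cases}$$
It has solutions whenever the sample is spanning. We say that a solution *raises the alarm* if one of its jumps has size at least $\lambda_3$. A solution that does not raise the alarm is a local, hence global, minimizer of (1). An alarm is *false* if (1) has a solution nevertheless.

**Theorem 4.1.** *Consider spanning samples.*

1. *If a solution of the revised problem raises the alarm, then $b\le b^*+\Lambda/\lambda_3$.*
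2. *There is a polynomial $\pi_1$ such that, for rational inputs of length $N$ with $b>b^*$, no solution raises the alarm when $\lambda_3\ge2^{2^{\pi_1(N)}}$.*
3. *Fix rational $a>0$ and $\epsilon\ge0$. For all large $k$, there is a rational input of length polynomial in $k$, with $b>b^*$, for which every solution of (1) has a jump of size at least $2^{2^k}$. On this input, for every $\lambda_3\le2^{2^k}$, every solution of the revised problem raises a false alarm.*

**Remark 2.** Part 1 gives a rule for choosing $\lambda_3$. If $\lambda_3\ge\Lambda/\delta$, the revised problem either solves (1) or certifies that $b\le b^*+\delta$. If $b$ is drawn uniformly from $[b_1,b_2]$, a false alarm has probability at most $\Lambda/(\lambda_3(b_2-b_1))$ on every fixed spanning sample, with $\Lambda$ evaluated at $b_2$.

**Remark 3.** Part 3 needs no complexity assumption. On these inputs, writing the estimator in fixed-point notation with error at most one takes on the order of $2^k$ bits or more.

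## 5 Concluding Remarks

With a positive LASSO weight, deciding exactly whether (1) or (2) has a solution is as hard as general semidefinite feasibility, and no harder. The test of [9] has an explicit guarantee at any positive tolerance, but removing the tolerance can cost a doubly exponential parameter.

The lower bounds are worst-case results on highly structured samples. They do not suggest that typical samples are hard, and they do not assert NP-hardness. Our construction uses the LASSO penalty in an essential way, and the complexity of (1) at $a=0$ remains open.

## Appendix A. Preliminary Results

Here "compute" means to compute rational output in polynomial time. Gaussian elimination and unnormalized Gram–Schmidt orthogonalization are polynomial-time. The nonzero singular values of a rational matrix of length $N$ lie between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. We use these facts to choose constants of polynomial length.

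**Lemma A.1.** *Given a rational matrix $\Pi\succ0$, one can compute vectors $w_j$ with $\Pi=\sum_jw_jw_j^\top$.*

*Proof.* By the $LDL^\top$ factorization, it suffices to treat a positive scalar $m/n=mn/n^2$. Expand $mn$ in binary. Each power of two is a square or the sum of two equal squares. ∎

The next normalization uses repeated squaring, a device that goes back to Khachiyan. Related statements appear in [3, 10].

**Lemma A.2.** *From an SDF instance, one can compute symmetric matrices $B_i$ such that the instance is infeasible if and only if $\sum_ix_iB_i\succ0$ for some $x$.*

*Proof.* Let $l=\pi(N)$, which we may take to be an integer, and put $y_0=s/2$. Form the block diagonal matrix, linear in $(s,x_0,x,y_1,\dots,y_l)$, with blocks
$$x_0S_0+\sum_{i\ge1}x_iS_i,\qquad s\pm x_i\ \ (i\ge0),\qquad x_0-y_l,\qquad s-y_j,\qquad\begin{pmatrix}s&y_{j-1}\\y_{j-1}&y_j\end{pmatrix}\quad(1\le j\le l).$$
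If it is positive semidefinite and $s=0$, all variables vanish. If it is positive semidefinite and $s>0$, then $x_0\ge y_l>0$, so $x/x_0$ solves the instance. Conversely, let $\bar x$ be a solution given by (PK). Then $s=1$, $y_j=2^{-2^j}$, $x_0=y_l$ and $x=x_0\bar x$ give a nonzero positive semidefinite matrix.

A subspace contains no nonzero positive semidefinite matrix if and only if its orthogonal complement contains a positive definite one. Take $(B_i)$ to be a basis of the orthogonal complement of the range of the above map. ∎

**Lemma A.3.** *From an SDF instance and an integer $k$ in unary, one can compute:*

1. *a conic triple whose value satisfies $1-2^{-2^k}\le\nu^2<1$ if the instance is feasible, and $\nu>1$ otherwise;*
2. *a conic triple with $H_{11}>0$ for all nonzero $H\in L\cap\mathcal S_+$, together with a norm bound for the slice $\{H\in L\cap\mathcal S_+:H_{11}=1\}$, such that the maximum $\eta$ of $\langle C,H\rangle$ on this slice is negative if the instance is feasible, and positive otherwise.*

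*Proof.* *Step 1: a strongly convex program with nonzero minimum.* Take $B_i$ from Lemma A.2. Let $\bar R$ be the bound (PK) for the system $\sum x_iB_i\succeq I$. Choose $l$, polynomially bounded, with
$$2^{-2^{l-1}}<\min\{2^{-2^k},(4\bar R^2+4)^{-1}\}.$$
Put $y_0=1$, $z=(x,\xi,y_1,\dots,y_l)$ and
$$\Xi_j=\begin{pmatrix}2+y_j&y_{j-1}\\y_{j-1}&y_j\end{pmatrix},\qquad \psi(z)=\big[\|x\|^2+\xi^2-\xi\big]+\Big[y_l+\sum_{j=1}^l2^{-j}\det\Xi_j\Big].$$
Since $\det\Xi_j=2y_j+y_j^2-y_{j-1}^2$, the Hessian of $\psi$ is diagonal and positive definite. Let $z^*$ minimize $\psi$ subject to
$$\mathcal A(z):=\Big(\sum_ix_iB_i-\xi I\Big)\oplus\Xi_1\oplus\dots\oplus\Xi_l\succeq0,$$
and put $\psi^*=\psi(z^*)$. The point $z^0$ with $x=0$, $\xi=-1$ and all $y_j=1$ is strictly feasible.

The two brackets are minimized separately. Feasibility forces all $y_j>0$ and $\det\Xi_j\ge0$, so the second minimum is positive. The choice $y_j=\sqrt{1+y_{j-1}^2}-1\le y_{j-1}^2/2$ makes all determinants vanish. Hence the second minimum is at most $2^{-2^{l-1}}$.

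If the instance is feasible, the constraint forces $\xi\le0$, and the first minimum is zero. Otherwise, take $\bar x$ with $\sum\bar x_iB_i\succeq I$ and $\|\bar x\|\le\bar R$. At $(x,\xi)=(\bar x,1)/(2\bar R^2+2)$, the first bracket is at most $-(4\bar R^2+4)^{-1}$. Therefore
$$0<\psi^*\le2^{-2^k}\ \text{ if the instance is feasible},\qquad\psi^*<0\ \text{ otherwise}.$$

*Step 2: conversion to a Frobenius norm.* Homogenize $\mathcal A$ and $\psi$ to a linear map $\mathcal A(s,z)$ and a quadratic form $\psi(s,z)$. Choose an integer $m_0>0$, and then $\delta>0$, such that $\psi(s,z)+m_0s^2-\delta^2\|\mathcal A(s,z)\|_F^2$ is positive definite. By Lemma A.1, write this form as $2\sum_{i=1}^d\ell_i(s,z)^2$ with linear $\ell_i$.

Choose positive integers $m_1,m$ with $m_1^2>\psi(z^0)+m_0$ and $m^2>m_0+2dm_1^2$. Write $m^2-m_0-2dm_1^2=\sum_jc_j^2$ with all $c_j>0$, and set
$$H(s,z)=\operatorname{diag}(c_js)_j\ \oplus\ \delta\mathcal A(s,z)\ \oplus\ \bigoplus_{i=1}^d\operatorname{diag}(m_1s+\ell_i,\ m_1s-\ell_i).$$
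Then
$$\|H(s,z)\|_F^2=m^2s^2+\psi(s,z).$$
At $(1,z^0)$ and $(1,z^*)$ we have $|\ell_i|<m_1$. Thus $H_0=H(1,z^0)\succ0$ and $H(1,z^*)\succeq0$.

If $H(s,z)\succeq0$, then $s\ge0$. If also $s=0$, all $\ell_i$ vanish, so $z=0$. If $s>0$, then $z/s$ is feasible and $\|H\|_F^2\ge s^2(m^2+\psi^*)$. Let $L$ be the range of $H$, and let $C=(m/c_1)e_1e_1^\top$, so that $\langle C,H\rangle=ms$. Then $\nu^2=m^2/(m^2+\psi^*)$, which proves part 1.

For part 2, choose $\bar\tau>\|H_0\|_F+1$. Use the subspace of matrices
$$(s)\oplus H(s,z)\oplus(\bar\tau s-\tau)\oplus\begin{pmatrix}\tau&\operatorname{vec}(H)^\top\\ \operatorname{vec}(H)&\tau I\end{pmatrix}$$
and the functional $ms-\tau$. The point $(s,z,\tau)=(1,z^0,\bar\tau-1)$ gives a positive definite matrix. Positive semidefiniteness means that $H\succeq0$ and $\|H\|_F\le\tau\le\bar\tau s$. This bounds the slice $s=1$, and gives $\eta=m-\sqrt{m^2+\psi^*}$. ∎

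**Lemma A.4.** *A conic triple can be replaced, in polynomial time, by one with the same value and the following additional structure. There are computed vectors $(u_k,v_k)_{k\le K_0}$ and a computed number $\kappa$ such that $\Delta(M)=\sum_{k\le K_0}|u_k^\top Mv_k|$ vanishes exactly on $L$, and*
$$\operatorname{dist}(M,L\cap\mathcal S_+)\le\kappa\Delta(M)\qquad\text{for all }M\succeq0.\tag{3}$$
*The replacement preserves the properties in Lemma A.3(2).*

*Proof.* Apply the isometry $H\mapsto r^{-1}I_{r^2}\otimes H$ to $L$, $H_0$ and $C$. This preserves $\nu$ and multiplies $\eta$ by $r$. The new subspace is cut out by three kinds of pairs.

- The pairs $(e_l\otimes e_i,\ e_{l'}\otimes e_j)$, for $l\ne l'$, force the off-diagonal blocks to vanish.
- The pairs $((e_1+e_l)\otimes e_i,\ (e_1-e_l)\otimes e_j)$ then force all diagonal blocks to equal one matrix $H$.
- The pair $(\sum_{i\le r}e_i\otimes e_i,\ \sum_{i\le r}e_i\otimes Be_i)$ then imposes $\langle B,H\rangle=0$. We let $B$ range over a basis of the orthogonal complement of the original subspace.

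From now on, $L$ and $H_0$ denote the new objects. Linear algebra gives $\kappa_0$ with $d:=\operatorname{dist}(M,L)\le\kappa_0\Delta(M)$. Rescale $H_0$ so that $H_0\succeq I$. For $M\succeq0$, the matrix $\operatorname{Proj}_L(M)+dH_0$ belongs to $L\cap\mathcal S_+$. Thus (3) holds for any $\kappa\ge\kappa_0(1+\|H_0\|_F)$. ∎

We now describe the central construction. Let $(u_k,v_k)_{k\le K}$ be pairs in $\mathbb R^r$. Let $\alpha_0,\dots,\alpha_K\in\mathbb R^2$ be nonzero, with no two parallel or orthogonal, and let $\alpha_k^\perp$ be the rotation of $\alpha_k$ by $90^\circ$. Form the matrix $[A\ E]$, with $2+r$ columns, whose $4K+2$ rows $(A_i,E_i)$ are
$$(\alpha_0,0),\quad(\alpha_0^\perp,0),\qquad(\alpha_k,\pm u_k),\quad(\alpha_k^\perp,\pm v_k)\quad(1\le k\le K).\tag{4}$$
Two rows that differ only in the choice of sign are *mirror rows*. With $\mu=\|\alpha_0\|^2+2\sum_{k\ge1}\|\alpha_k\|^2$, we have
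$$A^\top A=\mu I,\qquad A^\top E=0,\qquad E^\top E=2\sum_k(u_ku_k^\top+v_kv_k^\top).$$
Define
$$\gamma=\frac{g_a(AA^\top)}{2\mu},\qquad\phi(M)=(1+a)\langle E^\top E,M\rangle-8a\sum_{k\le K}|u_k^\top Mv_k|.$$

**Lemma A.5.** *Let $D=[A\ E]\begin{pmatrix}M_0&M_1\\M_1^\top&M\end{pmatrix}[A\ E]^\top$, with $M_0$ and $M$ symmetric.*

1. *We have $g_a(D)\le\gamma\mu\operatorname{tr}M_0+\phi(M)$.*
2. *Equality holds if $M_0=sI$ with $s>0$, $M_1=0$, and $|E_i^\top ME_j|\le s|A_i^\top A_j|$ for all $i\ne j$ with $A_i^\top A_j\ne0$.*
3. *If $u_K=v_K=e_1$, then for every $y\in[0,2]$,*
$$g_a(D)\le\big(\gamma\mu+2ay\|\alpha_K\|^2\big)\operatorname{tr}M_0+\phi(M)-4ay\,e_1^\top Me_1.$$

*Proof.* Put $x_k=\operatorname{sgn}(u_k^\top Mv_k)$, and define $Y\in\mathcal Y$ as follows. Between the rows $(\alpha_k,\sigma u_k)$ and $(\alpha_k^\perp,\sigma'v_k)$, where $\sigma,\sigma'\in\{\pm1\}$, set $Y_{ij}=\sigma\sigma'x_k$. For all other $i\ne j$, set $Y_{ij}=\operatorname{sgn}(A_i^\top A_j)$. Let $G=I-aY$. We compute the three blocks of $[A\ E]^\top G[A\ E]$.

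Exchanging all mirror rows fixes $G$ and $A$, and negates $E$. Hence $A^\top GE=0$.

In $A^\top YA$, the terms containing $x_k$ cancel on summing over the signs. What remains is $\sum_{i\ne j}\operatorname{sgn}(A_i^\top A_j)A_iA_j^\top$. Rotation by $90^\circ$ permutes the $A_i$ up to sign, and each summand is unaffected by such signs. This symmetric $2\times2$ matrix therefore commutes with the rotation, so it is scalar. Taking traces gives $A^\top GA=\gamma\mu I$.

Mirror rows share the same $A_i$, so $\sum_{i,j}\operatorname{sgn}(A_i^\top A_j)E_iE_j^\top=0$. The terms with $i\ne j$ thus sum to $-E^\top E$. The entries containing $x_k$ contribute $8x_k\operatorname{Sym}(u_kv_k^\top)$ to $E^\top YE$. Hence $\langle E^\top GE,M\rangle=\phi(M)$.

Part 1 now follows from $g_a(D)\le\langle G,D\rangle$. Under the conditions of part 2, $Y_{ij}D_{ij}=|D_{ij}|$ for all $i\ne j$, which gives equality.

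For part 3, change $Y_{ij}$ from $1$ to $1-y$ on the two pairs of mirror rows with index $K$. The new matrix belongs to $\mathcal Y$ and has the same mirror symmetry. The change adds $2ay\|\alpha_K\|^2I$ to $A^\top GA$ and $-4ay\,e_1e_1^\top$ to $E^\top GE$. ∎

**Lemma A.6.** *Let $a>1$ be rational. Take the pairs of Lemma A.4, put $\Pi_0=\sum_{k\le K_0}(u_ku_k^\top+v_kv_k^\top)$, and let $C_1\in\mathcal S^r$ and $h$ be rational with*
$$(a-1)h>\|C_1\|_F+4a\operatorname{tr}\Pi_0+8a.$$
*One can compute further pairs, the last being $(e_1,e_1)$, such that*
$$E^\top E=hI,\qquad\phi(M)=\langle C_1,M\rangle-8a\Delta(M)\quad\text{for all }M\succeq0.$$
*Any number of pairs $(0,0)$ may be inserted without changing these identities.*

*Proof.* The matrices
$$\Pi_1=\frac{(a-1)hI+C_1}{4a}-\Pi_0,\qquad\Pi_2=\frac{(a+1)hI-C_1}{8a}$$
satisfy $\Pi_1\succ0$ and $\Pi_2\succ e_1e_1^\top$. By Lemma A.1, add pairs $(w,0)$ with $\sum ww^\top=\Pi_1$. Then add pairs $(w,w)$, ending with $w=e_1$, with $\sum ww^\top=\Pi_2$. We obtain $E^\top E=2\Pi_0+2\Pi_1+4\Pi_2=hI$. For $M\succeq0$,
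$$\phi(M)=(1+a)h\operatorname{tr}M-8a\langle\Pi_2,M\rangle-8a\Delta(M)=\langle C_1,M\rangle-8a\Delta(M).\qquad∎$$

For a nonzero subspace $\mathcal V$, define
$$\rho_a(\mathcal V)=\max\{g_a(D):D\in\mathcal S_+(\mathcal V),\ \|D\|_F=1\}.$$

**Lemma A.7.** *For each rational $a\in(0,1]$, there are rationals $a'>1$ and $c\in(0,1)$, and a rational unit vector $\omega$, such that $g_a(D\otimes\omega\omega^\top)=c\,g_{a'}(D)$ for all $D\succeq0$. Consequently, $\rho_a(\mathcal V\otimes\omega)=c\,\rho_{a'}(\mathcal V)$.*

*Proof.* On the unit sphere of $\mathbb R^d$, the function $\|\omega\|_1^2$ takes all values in $[1,d]$, and rational points are dense. For large $d$, we can therefore arrange that $(1+a)/2<a\|\omega\|_1^2<1+a$. Since
$$\|D\otimes\omega\omega^\top\|_{1,\rm off}=\|\omega\|_1^2\big(\operatorname{tr}D+\|D\|_{1,\rm off}\big)-\operatorname{tr}D,$$
the identity holds with $c=1+a-a\|\omega\|_1^2$ and $a'=a\|\omega\|_1^2/c$. Finally, $D\mapsto D\otimes\omega\omega^\top$ is an isometry from $\mathcal S_+(\mathcal V)$ onto $\mathcal S_+(\mathcal V\otimes\omega)$. ∎

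The last lemma turns a subspace into a spanning time series.

**Lemma A.8.** *Let $\mathcal V\subseteq e_p^\perp\subset\mathbb R^p$ satisfy $\rho:=\rho_a(\mathcal V)\ge c$, where $0<c\le1$, and let $U$ attain this maximum. Let $x_1,\dots,x_q$ be an orthogonal basis of $\mathcal V^\perp$ with $x_q=\delta e_p$ and $\delta>0$. Let $f_1,\dots,f_p$ be an orthogonal basis of $\mathbb R^p$ with $f_1^\top Uf_1\ge\|f_1\|^2/2$. Let $n\ge10(1+a)^2p^4/c^2$ be a multiple of $q$.*

*Consider the sample of length $T=n+p$ that repeats $x_1,\dots,x_q$ up to date $n$ and then lists $f_1,\dots,f_p$. Its threshold is $b^*=n\rho$. Moreover, there are symmetric matrices $Z_t$ and vectors $w_t$ with*
$$Z_0=Z_T=0,\qquad Z_n=n\rho U,\qquad\|Z_t\|_F\le n\rho-c/2\quad(t\ne n),$$
$$g_a(\Theta)\le\langle Z_t-Z_{t-1},\Theta\rangle+w_t^\top\Theta X_t\qquad\text{for all }\Theta\succeq0\text{ and }1\le t\le T.\tag{5}$$
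*At the dates $t=q,2q,\dots,n$, we have $w_t=(q/\delta)e_p$. At the other dates, $w_t$ does not depend on $\delta$, and $\|w_t\|\le5n\rho/\|X_t\|$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal V$. By the minimax theorem, there is $G=I-aY$, with $Y\in\mathcal Y$, such that $\|(PGP)_+\|_F=\rho$. We may take $Ye_p=0$, since this does not affect $PGP$. The chain
$$\rho=g_a(U)\le\langle G,U\rangle\le\langle(PGP)_+,U\rangle\le\rho$$
shows that $(PGP)_+=\rho U$. In particular, $PGP\preceq\rho U$.

*Dates up to $n$.* Let $Q_i$ project onto $\{x_1,\dots,x_i\}^\perp$, so that $Q_0=I$ and $Q_q=P$. Put
$$R_i=Q_{i-1}GQ_{i-1}-Q_iGQ_i,\qquad R=\sum_{i=1}^qR_i=G-PGP.$$
In an orthonormal basis beginning with the normalized $x_i$, the matrix $R_i$ consists of the entries of $G$ whose smaller index is $i$. Hence $R_1,\dots,R_q,U$ are mutually orthogonal, and $R_i$ has the form $\operatorname{Sym}(wx_i^\top)$. For $1\le t\le n$ with $X_t=x_i$, set
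$$Z_t=t\rho U+iR-q(R_1+\dots+R_i),\qquad\operatorname{Sym}(w_tX_t^\top)=qR_i.$$
Then $Z_t-Z_{t-1}+qR_i=\rho U+R\succeq G$, which proves (5). Also $Z_n=n\rho U$. Since $R_q=e_pe_p^\top$, we get $w_t=(q/\delta)e_p$ when $i=q$. For $t<n$, orthogonality and $\|G\|_F\le(1+a)p$ give
$$\|Z_t\|_F^2\le(n-1)^2\rho^2+(1+a)^2p^4\le(n^2-n)\rho^2\le(n\rho-\rho/2)^2.$$

*Dates after $n$.* Let $Q_i'$ project onto $\{f_1,\dots,f_i\}^\perp$, and set
$$Z_{n+i}=n\rho\,Q_i'UQ_i'+pQ_i'-(p-i)I\qquad(0\le i\le p).$$
This agrees with $Z_n$ at $i=0$ and vanishes at $i=p$. The matrix $I-(Z_{n+i}-Z_{n+i-1})$ has the form $\operatorname{Sym}(w_{n+i}f_i^\top)$. Thus (5) follows from $g_a(\Theta)\le\operatorname{tr}\Theta$. For $i\ge1$, the condition on $f_1$ gives $\|Q_i'UQ_i'\|_F^2\le3/4$. Since $n\ge160$,
$$\|Z_{n+i}\|_F\le0.87\,n\rho+p^{3/2}\le0.97\,n\rho\le n\rho-c/2.$$

At every date, $\|\operatorname{Sym}(w_tX_t^\top)\|_F\le3n\rho$. The bound on $w_t$ follows from
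$$\|w\|\,\|x\|\le\sqrt2\,\|\operatorname{Sym}(wx^\top)\|_F.\tag{6}$$

Finally, for $D\in\mathcal D$, summation by parts in (5) gives
$$\sum_tg_a(D_t)\le\sum_{t<T}\langle Z_t,D_t-D_{t+1}\rangle\le n\rho\,\mathrm{TV}(D).$$
Equality holds when $D_t=U$ for $t\le n$ and $D_t=0$ afterwards. Hence $b^*=n\rho$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

For a spanning sample, a constant sequence in $\mathcal D$ is zero. So $\mathrm{TV}>0$ on $\mathcal D\setminus\{0\}$, and $b^*$ is finite by compactness. The infimum defining $b^*$ is attained. For $D\in\mathcal D$ and $s\ge0$,
$$F\big((\epsilon I+sD_t)_t\big)=F(\epsilon I,\dots,\epsilon I)+s\Big(b\,\mathrm{TV}(D)-\sum_tg_a(D_t)\Big),$$
which proves part 1.

Fix $b'\ge0$. Let $(Y,Z)$ range over sequences of symmetric matrices with $Y_t\in\mathcal Y$, $\|Z_t\|_F\le b'$ and $Z_0=Z_T=0$. Put $\Psi_t=Z_t-Z_{t-1}-I+aY_t$. For every sequence $D$ of symmetric matrices,
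$$b'\,\mathrm{TV}(D)-\sum_tg_a(D_t)=\max_{Y,Z}\sum_t\langle\Psi_t,D_t\rangle.\tag{7}$$
Apply the minimax theorem on $\{D\in\mathcal D:\sum_t\operatorname{tr}D_t\le1\}$. It shows that the left side of (7) is nonnegative on $\mathcal D$ if and only if some $(Y,Z)$ satisfies
$$P_t\Psi_tP_t\succeq0\quad\text{for all }t,\tag{8}$$
where $P_t$ projects onto $X_t^\perp$. This is the dual feasibility condition of [9], with one group of variables eliminated. We call such a pair a *certificate at level $b'$*.

Given a certificate, write $P_t\Psi_tP_t-\Psi_t=\operatorname{Sym}(w_tX_t^\top)$, with $w_t=0$ if $X_t=0$. By (7) and (8), every feasible $\Theta$ satisfies
$$F(\Theta)\ge\tfrac12\sum_t\|\Theta_tX_t-w_t\|^2-\tfrac12\sum_t\|w_t\|^2+(b-b')\,\mathrm{TV}(\Theta).\tag{9}$$
Take $b'=b^*\le b$. By (6), $\frac12\|w_t\|^2\le\|\Psi_t\|_F^2/\|X_t\|^2$ for $X_t\ne0$. Also $\|\Psi_t\|_F\le2b+(1+a)p$ and $F(\epsilon I,\dots,\epsilon I)\le\frac{\epsilon^2}2\sum_t\|X_t\|^2$. This proves part 2.

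If $b>b^*$, then (9) bounds $\mathrm{TV}(\Theta)$ and all $\Theta_tX_t$ on each sublevel set. It therefore bounds all $\Theta_1X_t$. Since the sample is spanning, sublevel sets are compact, and part 3 follows. ∎

### B.2 Proof of Theorem 3.3

Suppose first that $a>1$. Apply Lemma A.4, and choose $h$ so that Lemma A.6 applies to $C_1=\theta C$ for every $\theta\in(0,1]$. For an integer $K\ge2$ specified below, put
$$\beta=\frac1{100aK^2},\qquad\alpha_0=(1,0),\qquad\alpha_k=\beta\,(K,k)\quad(1\le k\le K).\tag{10}$$
No two of these vectors are parallel or orthogonal. Every nonzero $A_i^\top A_j$ has absolute value at least $\beta^2$. With $\bar\alpha=\max_{k\ge1}\|\alpha_k\|=\sqrt2/(100aK)$, we have
$$\|AA^\top\|_{1,\rm off}\le16K\bar\alpha+16K^2\bar\alpha^2\le\frac1{4a}.$$
Therefore $1\le\mu\le2$ and $7/8\le\gamma\le1$. Both numbers depend only on $a$ and $K$, and have length $O(\log K)$.

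Set $\theta=h\gamma(2-\zeta^2)/(2\zeta)$, where the rational $\zeta\in(1,\sqrt2)$ is close enough to $\sqrt2$ that
$$\theta\le1,\qquad2\theta\kappa\|C\|_F\le8a,\qquad\theta\|C\|_F/h\le\beta^2/4.\tag{11}$$
This parametrization makes
$$\rho_0:=\sqrt{2\gamma^2+\theta^2/h^2}=\gamma(2+\zeta^2)/(2\zeta)$$
rational. Apply Lemma A.6 with $C_1=\theta C$. The length of $\theta$ is $\mathrm{poly}(N)+O(\log K)$, so the total number of pairs is bounded by a fixed polynomial in $N+\log K$. Taking $K$ to be a sufficiently large polynomial in $N$ makes this number at most $K$. Pad the list with pairs $(0,0)$, and let $\mathcal V$ be the range of the matrix (4).

We claim that
$$\rho_a(\mathcal V)=\rho:=\sqrt{2\gamma^2+\theta^2\nu^2/h^2}.\tag{12}$$
The function $M\mapsto\langle C,M\rangle-\nu\|M\|_F$ is $2\|C\|_F$-Lipschitz and nonpositive on $L\cap\mathcal S_+$. By (3) and (11),
$$\phi(M)=\theta\langle C,M\rangle-8a\Delta(M)\le\theta\nu\|M\|_F\qquad(M\succeq0).$$
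Every $D\in\mathcal S_+(\mathcal V)$ has the form in Lemma A.5, with a positive semidefinite middle factor. The columns of $[A/\sqrt\mu\ \ E/\sqrt h]$ are orthonormal. Hence Lemma A.5(1) and the Cauchy–Schwarz inequality give
$$g_a(D)\le\sqrt2\gamma\mu\|M_0\|_F+\theta\nu\|M\|_F\le\rho\sqrt{\mu^2\|M_0\|_F^2+h^2\|M\|_F^2}\le\rho\|D\|_F.$$

For the reverse inequality, let $M^*=\operatorname{Proj}_{L\cap\mathcal S_+}(C)$, so that $\|M^*\|_F=\nu$ and $\langle C,M^*\rangle=\nu^2$. Put
$$D^*=\frac\gamma\mu AA^\top+\frac\theta{h^2}EM^*E^\top.$$
The second term has Frobenius norm $\theta\nu/h\le\beta^2/4\le(\gamma/\mu)\beta^2$. So Lemma A.5(2) applies, and $g_a(D^*)=\rho^2=\|D^*\|_F^2$. This proves (12), with maximizer $U=D^*/\rho$. We have $1\le\rho\le2\gamma$. The first column $f$ of $A$ therefore satisfies $f^\top Uf/\|f\|^2=\gamma/\rho\ge1/2$.

When $a>1$, put $c=1$. When $a\le1$, perform the construction for the weight $a'$ of Lemma A.7, and replace $(\mathcal V,U,f)$ by $(\mathcal V\otimes\omega,\ U\otimes\omega\omega^\top,\ f\otimes\omega)$. In both cases $\rho_a(\mathcal V)=c\rho\ge c$, where $c$ depends only on $a$.

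Append a zero coordinate, and apply Lemma A.8 with $f_1=f$ and $\delta=1$. The bases are computed by Gram–Schmidt orthogonalization, and $n$ is polynomially bounded. The matrix $U$ is not needed to compute the sample. We obtain $b^*=nc\rho$. The theorem follows with $b_0=nc\rho_0$ and $\chi=\theta^2/(h\rho_0)^2$. ∎

### B.3 Proof of Theorem 3.2

***Reductions to SDF.*** The ray argument and (7)–(9) do not require a spanning sample. They show that (1) is bounded from below if and only if there is a certificate at level $b$. By Schur complements, this is an SDF instance of polynomial length.

For existence, consider $(Y,Z,w)$ with $Y,Z$ as in (7) for $b'=b$, and with $\Omega_t:=\Psi_t+\operatorname{Sym}(w_tX_t^\top)\succeq0$. By (7), every feasible $\Theta$ satisfies
$$F(\Theta)\ge\sum_t\big(\epsilon\operatorname{tr}\Omega_t-\tfrac12\|w_t\|^2\big).\tag{13}$$
If $\Theta$ is optimal, its subgradient optimality conditions supply such a triple with equality in (13) and $w_t=\Theta_tX_t$. These conditions are necessary because $F$ is finite everywhere. Thus (1) has a solution if and only if the constraints on $(\Theta,Y,Z,w)$, together with the reverse of (13), are feasible. With epigraph variables, this is again an SDF instance of polynomial length.

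Both arguments apply to (2). Use the single matrix $\Psi=aY-I$ and the projection onto $\ker\widehat\Sigma$, and average the terms $\operatorname{Sym}(w_tX_t^\top)$ and $\|w_t\|^2$ over $t$.

***Reduction from SDF to (1).*** Apply Lemma A.3(1) with $k=1$, then Theorem 3.3, and take $b=b_0$. A feasible instance gives $\nu<1$, hence $b>b^*$. An infeasible instance gives $\nu>1$, hence $b<b^*$. Proposition 3.1 gives the conclusion.

***Reduction from SDF to (2).*** We construct a rational subspace $\mathcal V$ with $\rho_a(\mathcal V)<0$ if the instance is feasible, and $\rho_a(\mathcal V)>0$ otherwise. To see that this suffices, append a zero coordinate and take a basis of $\mathcal V^\perp$ as the sample, so that $\ker\widehat\Sigma=\mathcal V$. The recession function of (2) equals $-g_a$ on $\mathcal S_+(\mathcal V)$ and $+\infty$ elsewhere. If $\rho_a(\mathcal V)<0$, there is no direction of recession, so the solution set is nonempty and compact [13, Theorem 27.1]. If $\rho_a(\mathcal V)>0$, the objective is unbounded along a ray.

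By Lemma A.7, we may assume that $a>1$. Apply Lemmas A.3(2) and A.4, and let $\bar M$ bound the Frobenius norm on the slice. The linear function $\langle C,M\rangle-\eta\,e_1^\top Me_1$ is nonpositive on $L\cap\mathcal S_+$, and its norm is at most $(1+\bar M)\|C\|_F$. By (3), we can compute $\theta>0$ such that
$$\theta\langle C,M\rangle-8a\Delta(M)\le\theta\eta\,e_1^\top Me_1-\Delta(M)\qquad(M\succeq0).\tag{14}$$
Choose $h$ so that Lemma A.6 applies to $C_1=\theta C+4ay_0e_1e_1^\top$ for every $y_0\in[1,2]$.

Modify (10) by multiplying $\alpha_K$ by $\delta\in(0,1]$ and taking $\alpha_0=(\zeta,0)$. Put $\tau=\|\alpha_K\|^2\le\delta^2$. Choose $\delta$ so that
$$4a\tau\le(a-1)\beta^2,\qquad\delta h\bar M\le\beta^2\min\{1,\sqrt{a-1}\}.\tag{15}$$
On $[0,1]$, the quantity $\gamma\mu=\frac12g_a(AA^\top)$ is a quadratic polynomial in $\zeta$ with derivative bounded by $2$. It is positive at $\zeta=1$, by the estimate after (10). Keeping only the mirror entries in the penalty gives $\gamma\mu\le\zeta^2-2(a-1)\beta^2$. Bisection therefore finds a rational $\zeta$ with
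$$\gamma\mu=-2ay_0\tau\quad\text{for some rational }y_0\in[1,2].$$
By (15), $\zeta^2\ge(a-1)\beta^2$. Apply Lemma A.6 with this $y_0$. The lengths of $\delta$, $\zeta$ and $y_0$ are $\mathrm{poly}(N)+O(\log K)$, so $K$ can be chosen as in Section B.2. Let $\mathcal V$ be the range of (4).

Suppose that the instance is feasible, so $\eta<0$. Choose $y\in[0,y_0)$ with $4a(y_0-y)<\theta|\eta|$. For $D\in\mathcal S_+(\mathcal V)$, Lemma A.5(3) and (14) give
$$g_a(D)\le-2a(y_0-y)\tau\operatorname{tr}M_0+\big(4a(y_0-y)+\theta\eta\big)e_1^\top Me_1-\Delta(M).$$
All three terms are nonpositive. If they all vanish, then $M_0=0$, and $M\in L\cap\mathcal S_+$ has zero first diagonal entry. Thus $M=0$, and so $D=0$. Hence $\rho_a(\mathcal V)<0$.

Suppose that the instance is infeasible, so $\eta>0$. Let $M^*$ attain $\eta$, and put $D=AA^\top+\tau EM^*E^\top$. On mirror rows with index $K$, both $|A_i^\top A_j|$ and $\tau|E_i^\top M^*E_j|$ equal $\tau$. Every other nonzero off-diagonal $|A_i^\top A_j|$ is at least $\delta\beta^2\min\{1,\sqrt{a-1}\}$, while $\tau|E_i^\top M^*E_j|\le\delta^2h\bar M$. By (15), Lemma A.5(2) applies, and
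$$g_a(D)=2\gamma\mu+\tau(4ay_0+\theta\eta)=\tau\theta\eta>0.$$
Hence $\rho_a(\mathcal V)>0$. ∎

### B.4 Proof of Theorem 4.1

***Part 1.*** We have $\mathcal R(x;\lambda_3)\ge x$ and $\mathcal R(0;\lambda_3)=0$. So a solution $\Theta$ of the revised problem satisfies $F(\Theta)\le F(\epsilon I,\dots,\epsilon I)$. If it raises the alarm and $b\ge b^*$, Proposition 3.1(2) gives $(b-b^*)\lambda_3\le\Lambda$. If $b<b^*$, there is nothing to prove.

***Part 2.*** Consider the system in $(b',y,Y,Z)$ which states that $b'\ge0$, that $(Y,Z)$ is a certificate at level $b'$, and that
$$\begin{pmatrix}b-b'&1\\1&y\end{pmatrix}\succeq0.$$
It has polynomial length, and it is feasible when $b>b^*$. By (PK), it has a solution with $y\le2^{2^{\mathrm{poly}(N)}}$. Then $b-b^*\ge b-b'\ge1/y$. By part 1, there is no alarm when $\lambda_3>\Lambda y$.

***Part 3.*** Apply Lemma A.3(1) to a fixed feasible instance and the integer $k+1$. Then apply the construction of Section B.2, and take $b=b_0$. This gives
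$$0<1-(b^*/b)^2\le2^{-2^{k+1}}.\tag{16}$$
We now use the notation of Lemma A.8, and leave its parameter $\delta\in(0,1]$ free. This does not change $b^*$. The symbol $\Gamma$ denotes bounds of size $2^{\mathrm{poly}(k)}$ that do not depend on $\delta$.

Summing (5) and completing the squares gives, for every feasible $\Theta$,
$$F(\Theta)\ge-\frac{nq}{2\delta^2}-\Gamma+\frac12\sum_t\|\Theta_tX_t-w_t\|^2+\frac c2\sum_{t\ne n}\|\Theta_t-\Theta_{t+1}\|_F.$$
Compare this with the sequence equal to $\epsilon I+q\delta^{-2}e_pe_p^\top+\delta^{-4}U$ up to date $n$, and to $\epsilon I$ afterwards. Its only jump has size $\sqrt{\delta^{-8}+q^2\delta^{-4}}\le\delta^{-4}+q^2/2$. Since $n\,g_a(U)=b^*$, its objective value is at most
$$-\frac{nq}{2\delta^2}+(b-b^*)\delta^{-4}+\Gamma.$$
Provided that $(b-b^*)\delta^{-4}\le1$, every solution $\widehat\Theta$ therefore satisfies
$$\|\widehat\Theta_tX_t-w_t\|\le\Gamma\quad\text{for all }t,\qquad\sum_{t\ne n}\|\widehat\Theta_t-\widehat\Theta_{t+1}\|_F\le\Gamma.$$
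At $t=n$, this yields $e_p^\top\widehat\Theta_ne_p\ge q\delta^{-2}-\Gamma\delta^{-1}$. At the later dates, it bounds all $\widehat\Theta_{n+1}f_i$, so $\|\widehat\Theta_{n+1}\|_F\le\Gamma$. We can thus fix $\delta=2^{-\mathrm{poly}(k)}$ so that the jump $J=\widehat\Theta_n-\widehat\Theta_{n+1}$ has $J_{pp}\ge1$. The input still has length polynomial in $k$. By (16), the condition $(b-b^*)\delta^{-4}\le1$ holds for all large $k$.

Finally, add $sU$, with $s>0$, to $\widehat\Theta_1,\dots,\widehat\Theta_n$. The quadratic terms do not change, and $g_a$ is superadditive. So the change in $F$ is at most
$$-sb^*+b\big(\|J+sU\|_F-\|J\|_F\big).$$
By optimality this quantity is nonnegative. Letting $s\downarrow0$ gives $\langle U,J\rangle\ge(b^*/b)\|J\|_F$. Since $U$ and $e_pe_p^\top$ are orthonormal, (16) implies
$$1\le J_{pp}^2\le\|J\|_F^2-\langle U,J\rangle^2\le2^{-2^{k+1}}\|J\|_F^2.$$
Thus $\|J\|_F\ge2^{2^k}$. For $\lambda_3\le2^{2^k}$, a revised solution that did not raise the alarm would solve (1) with all jumps smaller than $2^{2^k}$, which is impossible. ∎
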